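\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}
\title{A Short Proof of the Error Probability Bound for Online Decoder Learning over Time-Correlated Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online optimization provides guarantees for learned receivers when the channel is not independent and identically distributed (I.I.D.). Wu, Li, Xu, Sun and Liu bounded the error probability of a decoder learned by optimistic online mirror descent in terms of the round-to-round variation of a fading channel. We give a short, self-contained proof of their theorem, for the same algorithm and parameters. One potential function and one Cauchy--Schwarz inequality in the plane replace the usual analysis of adaptive step sizes. We also cover the unbounded outputs caused by Gaussian noise, which the original argument does not. For codebooks with at least three codewords we give a second proof that uses no online learning: the benchmark in the theorem is then at least one, so the bound holds for every decoder.
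\end{abstract}

\begin{IEEEkeywords}
Time-correlated channels, decoder learning, online convex optimization, potential function, error probability analysis.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{earning} a receiver from data is attractive when no accurate channel model is available. Statistical guarantees for this approach usually require I.I.D. channel samples~\cite{weinberger,tsvieli}, whereas the fading seen by a mobile user is correlated in time. Wu \emph{et al.}~\cite{wu} therefore treat decoder design as an online problem and solve it by optimistic Online Mirror Descent (OMD). Their main result~\cite[Theorem~1]{wu} compares the average error probability of the learned decoders with the surrogate loss of the best fixed decoder. The excess is bounded by the variation of the channel outputs, and hence by the autocorrelation of the channel gain.

Most of their proof is a regret analysis. It imports a Bregman inequality~\cite{chiang}, completes a square, and splits the regret into two sums. The first is handled by summation by parts, and the second by an imported self-confident tuning lemma~\cite{pogodin}, which needs bounded gradients. The proof also treats the channel outputs as almost surely bounded, although the noise is Gaussian.

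In this paper, we show that the two sums need never be formed. Our contributions are the following.
\begin{itemize}
\item We prove the regret bound by telescoping a single potential. Up to scaling, each inverse step size is the hypotenuse of a right triangle whose legs are the previous inverse step size and the current hint error. The Cauchy--Schwarz inequality in $\mathbb{R}^2$ then does all the work.
\item We deduce the theorem of~\cite{wu} with explicit constants, both for bounded outputs and for Gaussian noise.
\item Independently, we show that for three or more codewords the theorem follows from an elementary bound on the covariance of the codebook, whichever decoders are used.
\end{itemize}
The bandit result~\cite[Theorem~2]{wu} concerns a different channel and algorithm and is not treated here.

Section II discusses earlier proofs, and Section III describes the channel. Section IV states the algorithm and the results, and Section V concludes. The proofs are in the appendix.

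\section{Related Works}
We first credit the ingredients that come from learning-based communication, and then those that come from online optimization.

Weinberger~\cite{weinberger} analyzed a hinge-type surrogate of the error probability under I.I.D. noise, and Tsvieli and Weinberger~\cite{tsvieli} studied maximum margin decoders. Our model, surrogate and algorithm are those of~\cite{wu}. We also keep three short steps from~\cite{wu}: the union bound, the observation that the surrogate is affine for bounded outputs, and the passage from variation to autocorrelation.

Optimistic OMD is due to Chiang \emph{et al.}~\cite{chiang} and Rakhlin and Sridharan~\cite{rs1,rs2}, and~\cite{wu} uses it in the Euclidean form of~\cite{chen}. The shortest earlier regret proof that we know for this type of step size is that of Kavis \emph{et al.}~\cite[Appendix~B.1]{kavis}, which adapts~\cite[Corollary~2]{rs2}. After the optimality conditions of the two updates, it takes four steps: Young's inequality, a correction for the one-round lag of the step size, summation by parts, and a summation lemma of the type in~\cite{auer}. Ene and Nguyen~\cite{ene} avoid the lag by changing the update, and Xie \emph{et al.}~\cite[Lemma~1]{xie} recently applied the classical analysis to moving comparators.

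The inequality in our Lemma~\ref{lem:regret} is thus known up to constants, and our proof starts from the same optimality conditions. What is new, to our knowledge, is the single inequality that replaces the four later steps. Potential arguments in general are standard~\cite{bansal}, and Foster \emph{et al.}~\cite{foster} use one to design different algorithms with AdaGrad-type regret.

\section{Problem Formulation}
\subsection{Notation Conventions}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ for the associated inner products, and $\|\cdot\|_{\rm op}$ for the spectral norm. Also, $[n]=\{1,\dots,n\}$ and $[u]_+=\max\{u,0\}$. Sums over $t$ range over $[T]$, and sums over $j,k$ range over $[M]$.

\subsection{Time-correlated Fading Channels}
Fix $M\ge2$ codewords $\x^1,\dots,\x^M\in\mathbb{R}^d$ of common norm $\gamma_X$, and let $d^*=\max_{j,k}\|\x^j-\x^k\|$. As in~\cite{wu}, the training outputs in round $t\in[T]$ are
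\begin{equation}
\y_t^j=\HH_t\x^j+W_t,\qquad j\in[M].
\end{equation}
The gains $\HH_t\in\mathbb{R}^{d\times d}$ may depend on each other arbitrarily. The noise vectors $W_t$ are I.I.D., have mean zero, and are independent of the gains. We set $\HH_0$, $W_0$ and $\y_0^j$ to zero.

A decoder is a matrix in $\mathcal{G}=\{\G\in\mathbb{R}^{d\times d}:\|\G\|\le D\}$. It maps an output $\y$ to the codeword nearest to $\G\y$. Since the codewords have equal norms, the margin of codeword $j$ over codeword $k$ is
\begin{equation}\label{eq:margin}
\begin{aligned}
s_t^{jk}(\G)&:=\|\x^k-\G\y_t^j\|^2-\|\x^j-\G\y_t^j\|^2\\
&\phantom{:}=2\langle\x^j-\x^k,\G\y_t^j\rangle.
\end{aligned}
\end{equation}
The receiver chooses $\G_t$ from the outputs of earlier rounds. Its expected error probability is
\begin{equation}
\mathbb{P}_t(\G_t):=\frac1M\sum_jP\big\{s_t^{jk}(\G_t)<0\text{ for some }k\ne j\big\}.
\end{equation}

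\section{Learning Channel Decoder via Online Convex Optimization}
\subsection{Preliminaries}
\begin{assumption}[Bounded mean-square gain and noise]\label{as:moment}
For every $t\in[T]$, $\E\|\HH_t\|^2\le\gamma_H^2$ and $\E\|W_t\|^2=\sigma_W^2\le\gamma_W^2$.
\end{assumption}

In~\cite{wu} this assumption is printed with first moments but used with second moments. The autocorrelation bound needs the latter. Indeed, if $\HH_t=\HH$ for all $t$, where $\|\HH\|$ is $0$ or $2\gamma_H$ with equal probability, then the radicand in Eq.~\eqref{eq:main2} below is negative for weak noise and large $T$. The variation bound remains true under first moments, with a larger constant (Appendix~C).

Following~\cite{wu}, put
\begin{equation*}
L=\sqrt{2\gamma_X^2\gamma_H^2+2\gamma_W^2},\quad r_0=2d^*DL,\quad r=r_0+\frac1{\sqrt T}.
\end{equation*}
Then $\E\|\y_t^j\|^2\le L^2/2$. The convex surrogate loss and its subgradient at $\G_t$ are
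\begin{align}
\tilde\ell_t(\G)&=\frac1M\sum_j\sum_{k\ne j}\big[r-s_t^{jk}(\G)\big]_+,\\
\g_t&=\frac2M\sum_j\sum_{k\ne j}\mathbbm{1}\{s_t^{jk}(\G_t)\le r\}(\x^k-\x^j)(\y_t^j)^\top.\label{eq:grad}
\end{align}
Let $\G^*$ minimize $\sum_t\tilde\ell_t$ over $\mathcal{G}$. The excess error and the output variation are
\begin{align*}
\Delta_T&:=\frac1T\sum_t\mathbb{P}_t(\G_t)-\frac1T\sum_t\E[\tilde\ell_t(\G^*)],\\
V_T&:=\sum_t\sum_j\E\|\y_t^j-\y_{t-1}^j\|^2.
\end{align*}
We denote the centered codewords by $\cc^j=\x^j-\frac1M\sum_k\x^k$.

\subsection{Optimistic OMD with Euclidean Regularizer}
Algorithm~1 of~\cite{wu} starts from any $\G_1'\in\mathcal{G}$, with $\g_0=\mathbf{0}$ and $S_0=1$. In round $t$ it uses the step size $\eta_t=D/S_{t-1}$ and computes
\begin{equation}\label{eq:alg}
\begin{aligned}
\G_t&=\Pi_{\mathcal{G}}[\G_t'-\eta_t\g_{t-1}],\\
\G_{t+1}'&=\Pi_{\mathcal{G}}[\G_t'-\eta_t\g_t],\\
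S_t&=\sqrt{S_{t-1}^2+\delta_t^2},\qquad\delta_t:=\|\g_t-\g_{t-1}\|,
\end{aligned}
\end{equation}
where $\Pi_{\mathcal{G}}$ is the Euclidean projection.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:moment} hold and let $d^*\ge\frac1{2DL}$, that is, $r_0\ge1$. Suppose that either
\begin{itemize}
\item[(i)] $\|\y_t^j\|\le L$ almost surely for all $t$ and $j$, or
\item[(ii)] the noise is white Gaussian with $\sigma_W>0$.
\end{itemize}
Then the decoders in Eq.~\eqref{eq:alg} satisfy
\begin{align}
&\Delta_T-\frac KT\le\frac{6Dd^*}{T}\sqrt{MV_T}\label{eq:main1}\\
&\le\frac{9Dd^*M}{T}\sqrt{\sum_t\big[\gamma_X^2\big(\gamma_H^2-\E\langle\HH_t,\HH_{t-1}\rangle\big)+\sigma_W^2\big]}.\label{eq:main2}
\end{align}
In case (i), $K=2D$. In case (ii), $K=2D+72(M-1)r_0/p$, where $p>0$ is the probability that one coordinate of $W_1$ lies in $[L,3L/2]$.
\end{theorem}

\begin{remark}
This is~\cite[Theorem~1]{wu} with its constants written out. Case (ii) is the model stated there, and case (i) is the condition that the proof there uses. That proof reaches the same coefficient $6Dd^*$ and the additive constant $3D+4(2D+1)(M-1)^2(d^*L)^2$, which it absorbs into the $\mathcal{O}(\cdot)$ notation. Our $K$ is absorbed in the same way, since it does not depend on $T$ while $V_T\ge M\sigma_W^2T$.

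The factor $1/p$ is very large when the noise is weak. It can be avoided unless $M=2$ and $r_0=1$ exactly, by Theorem~\ref{thm:three} and Appendix~C.
\end{remark}

\subsection{Case Study: Three or More Codewords}
The next result is independent of Theorem~\ref{thm:main}. For $M\ge3$ it gives Eq.~\eqref{eq:main1} with $K=0$.

\begin{theorem}\label{thm:three}
Let $M\ge3$, $r_0\ge1$ and $\E\|\HH_t\|\le\gamma_H$ for all $t$. For any noise distribution, every random matrix $\G\in\mathcal{G}$ satisfies
\begin{equation}
\E[\tilde\ell_t(\G)]\ge\frac{(M-1)r_0}{2}\ge1.
\end{equation}
Consequently, $\Delta_T\le0$ for every sequence of decoders.
\end{theorem}

\begin{remark}
With the prescribed margin $r$, the bound therefore cannot distinguish good decoders from bad ones when $M\ge3$. For $M=2$ the same proof gives $\E[\tilde\ell_t(\G)]\ge(1-1/\sqrt2)r_0$. Hence the expected comparator loss is never sublinear in $T$, which is the hypothesis used in~\cite[Remark~1]{wu} to obtain vanishing error.

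For $M=2$ the algorithm does matter. Take $d=1$, codewords $\pm1$, $\HH_t=\gamma_H=1$ and $r_0=1$, and let $\sigma_W=\gamma_W\to0$. The surrogate loss of $\G=D$ tends to $1-1/\sqrt2+1/\sqrt T$, while the error probability of $\G=-D$ tends to $1$.
\end{remark}

\section{Conclusion}
We have derived the decoder guarantee of Wu \emph{et al.} from one telescoping inequality, and have shown that it holds for unbounded Gaussian outputs. With three or more codewords it holds for all decoders, because the margin is so large. A variation bound with a freely chosen margin would be more informative, and we leave it to future work.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:regret}
For any matrices $\g_1,\dots,\g_T$ and any $\U\in\mathcal{G}$, the updates in Eq.~\eqref{eq:alg} satisfy
\begin{equation}
\sum_t\langle\g_t,\G_t-\U\rangle\le4DS_T-2D.
\end{equation}
\end{lemma}

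\begin{IEEEproof}
The potential is $S_tb_t$, where
\begin{equation*}
b_t:=4-\frac{\|\G_{t+1}'-\U\|^2}{2D^2}\in[2,4].
\end{equation*}
Fix $t$, and write $\A=\G_t'$, $\B=\G_{t+1}'$ and $z=\|\G_t-\B\|/D\le2$. A projection $\mathbf{P}=\Pi_{\mathcal{G}}[\mathbf{Z}]$ satisfies $\langle\mathbf{Z}-\mathbf{P},\mathbf{P}-\mathbf{X}\rangle\ge0$ for all $\mathbf{X}\in\mathcal{G}$. Applying this to the two updates gives
\begin{align*}
&\eta_t\langle\g_t,\B-\U\rangle+\eta_t\langle\g_{t-1},\G_t-\B\rangle\\
&\le\langle\A-\B,\B-\U\rangle+\langle\A-\G_t,\G_t-\B\rangle\\
&=D^2\big(b_t-b_{t-1}-z^2/2\big)-\tfrac12\|\A-\G_t\|^2.
\end{align*}
Drop the last term, divide by $D\eta_t=D^2/S_{t-1}$, and add the inequality $\frac1D\langle\g_t-\g_{t-1},\G_t-\B\rangle\le\delta_tz$. We obtain
\begin{equation}\label{eq:key}
\begin{aligned}
&\tfrac1D\langle\g_t,\G_t-\U\rangle+S_{t-1}b_{t-1}\\
&\quad\le\delta_tz+S_{t-1}(b_t-z^2/2)\\
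&\quad\stackrel{\text{(a)}}{\le}S_t\sqrt{z^2+(b_t-z^2/2)^2}\stackrel{\text{(b)}}{\le}S_tb_t.
\end{aligned}
\end{equation}
Here (a) is the Cauchy--Schwarz inequality, since $(\delta_t,S_{t-1})$ has length $S_t$. For (b), the radicand equals $b_t^2-z^2(b_t-1-z^2/4)$, and $z\le2\le b_t$. Now sum over $t$ and use $b_T\le4$ and $S_0b_0\ge2$.
\end{IEEEproof}

Let $\phi(s)=[r-s]_+-\mathbbm{1}\{s<0\}$, which is nonnegative because $r\ge1$. The union bound gives $\mathbb{P}_t(\G_t)\le\E[\tilde\ell_t(\G_t)]-\varepsilon_t$, where
\begin{equation*}
\varepsilon_t:=\frac1M\sum_j\sum_{k\ne j}\E\,\phi\big(s_t^{jk}(\G_t)\big)\ge0.
\end{equation*}
Lemma~\ref{lem:regret} holds on every sample path, so we may take $\U=\G^*$. Convexity of $\tilde\ell_t$ and $S_T\le1+(\sum_t\delta_t^2)^{1/2}$ then give
\begin{equation}\label{eq:master}
T\Delta_T\le2D+4D\,\E\sqrt{\textstyle\sum_t\delta_t^2}-\sum_t\varepsilon_t.
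\end{equation}

\emph{Case (i).} By Eq.~\eqref{eq:margin} every margin is at most $r_0$, so all indicators in Eq.~\eqref{eq:grad} equal one. Thus $\g_t=-2\sum_j\cc^j(\y_t^j)^\top$, and this also holds for $t=0$. Since $\sum_j\|\cc^j\|^2=\frac1M\sum_{j<k}\|\x^j-\x^k\|^2\le M(d^*)^2/2$, we have
\begin{equation*}
\delta_t^2\le2M(d^*)^2\sum_j\|\y_t^j-\y_{t-1}^j\|^2.
\end{equation*}
Eq.~\eqref{eq:main1} follows from Eq.~\eqref{eq:master}, Jensen's inequality and $4\sqrt2<6$.

\emph{Case (ii).} The indicators may now vanish, but the noise keeps $\varepsilon_t$ away from zero. Write $s_t^{jk}(\G_t)=\alpha\langle\e,\y_t^j\rangle$, where the unit vector $\e$ and the number $\alpha\in[0,r_0/L]$ are determined by $\G_t$. By Markov's inequality, $\|\HH_t\x^j\|\le L$ with probability at least $1-1/\sqrt2>1/4$. On this event, and given $(\G_t,\HH_t)$, the variable $\langle\e,\y_t^j\rangle$ is distributed as a coordinate of $W_1$ shifted by at most $L$. It therefore lies in $[0,L/2]$ with probability at least $p$. When it does, the margin lies in $[0,r_0/2]$, where $\phi\ge r_0/2$. Hence
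\begin{equation}\label{eq:slack}
\varepsilon_t\ge(M-1)r_0p/8.
\end{equation}
Let $f_t=\frac1M\sum_j\|\y_t^j\|$. Eq.~\eqref{eq:grad} gives $\|\g_t\|\le2(M-1)d^*f_t$, so
\begin{equation}\label{eq:crude}
\sqrt{\textstyle\sum_t\delta_t^2}\le4(M-1)d^*\sqrt{\textstyle\sum_tf_t^2}.
\end{equation}
Since $\E f_t^2\le L^2/2$, Eq.~\eqref{eq:master} yields
\begin{equation*}
T\Delta_T\le2D+(M-1)r_0\big(6\sqrt T-pT/8\big)\le K,
\end{equation*}
which implies Eq.~\eqref{eq:main1}.

Finally, the noise is centered and independent of the gains, so in both cases
\begin{align*}
\E\|\y_t^j-\y_{t-1}^j\|^2&\le\gamma_X^2\E\|\HH_t-\HH_{t-1}\|^2+2\sigma_W^2\\
&\le2\gamma_X^2\big(\gamma_H^2-\E\langle\HH_t,\HH_{t-1}\rangle\big)+2\sigma_W^2.
\end{align*}
Summing over $t$ and $j$ and using $6\sqrt2<9$ gives Eq.~\eqref{eq:main2}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:three}}
Let $\Q=\sum_j\cc^j(\cc^j)^\top$. Using $[u]_+\ge u$ and then $\sum_j\cc^j=\mathbf{0}$, we get
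\begin{equation}\label{eq:lower}
\begin{aligned}
(M-1)r_0-\tilde\ell_t(\G)&\le2\sum_j\langle\cc^j,\G\y_t^j\rangle\\
&=2\,\mathrm{tr}(\G\HH_t\Q)\le2D\|\HH_t\|\,\|\Q\|_{\rm op}.
\end{aligned}
\end{equation}
We bound $\|\Q\|_{\rm op}$ by a variant of Popoviciu's variance inequality. For a unit vector $\e$, the numbers $a_j=\langle\e,\x^j\rangle$ lie in an interval of length $d^*$. If three of them have consecutive gaps $u,v\ge0$, their squared differences sum to $u^2+v^2+(u+v)^2\le2(d^*)^2$. Averaging over all triples shows that the mean of $(a_j-a_k)^2$ over all pairs is at most $\frac23(d^*)^2$. Therefore
\begin{equation*}
\e^\top\Q\e=\frac1M\sum_{j<k}(a_j-a_k)^2\le\frac{(M-1)(d^*)^2}{3}.
\end{equation*}
Since $d^*\gamma_H\le2\gamma_X\gamma_H\le\sqrt2L$, the right-hand side of Eq.~\eqref{eq:lower} has expectation at most $\frac{\sqrt2}{3}(M-1)r_0<\frac12(M-1)r_0$. This proves the lower bound. Taking $\G=\G^*$ and using $\mathbb{P}_t(\G_t)\le1$ gives $\Delta_T\le0$. \hfill$\blacksquare$

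\subsection{Two Complements}
Neither of the following facts is used in the proofs above.

\emph{A constant that does not involve $p$.} Suppose that $r_0>1$. We have $\phi(s)\ge(1-1/r_0)[r-s]_+$, and Assumption~\ref{as:moment} gives $\E|s_t^{jk}(\G_t)|\le r_0/\sqrt2$. Thus $\varepsilon_t\ge(M-1)(r_0-1)/4$. The conclusion of case (ii) therefore holds for any noise distribution, with $2(1-1/r_0)$ in place of $p$.

\emph{First moments.} Suppose only that $\E\|\HH_t\|\le\gamma_H$ and $\E\|W_t\|\le\gamma_W$. The proofs of Eq.~\eqref{eq:main1} in case (i) and of Eqs.~\eqref{eq:master}--\eqref{eq:crude} are unchanged. In case (ii), put $f_t=0$ for $t\le0$ and compare $f_t$ with its average over the last $n$ rounds. The triangle inequality gives
\begin{equation*}
\sqrt{\textstyle\sum_tf_t^2}\le\frac1{\sqrt n}\sum_tf_t+n\sqrt{\textstyle\sum_t(f_t-f_{t-1})^2}.
\end{equation*}
The right-hand side has expectation at most $LT/\sqrt n+n\sqrt{V_T/M}$. For $n=\lceil(64/p)^2\rceil$, Eq.~\eqref{eq:slack} cancels the contribution of the first term to Eq.~\eqref{eq:master}. This leaves $T\Delta_T\le2D+16nDd^*\sqrt{MV_T}$.

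\end{document}
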